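\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,times}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{On the Cost of Confidence in Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

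\begin{document}
\maketitle

\begin{abstract}
This work develops \textbf{C}ertified \textbf{SARAH} (C-SARAH) for averages of $n$ smooth losses, and determines how many component gradients are needed to obtain $\|\nabla F(\x)\|^2\le\epsilon$ with probability $1-\delta$. Let $L$ be the smoothness constant and $\Delta$ the initial optimality gap. Put $H=\sqrt{L\Delta/\epsilon}$ for convex losses and $H=L\Delta/\epsilon$ for nonconvex ones. In both cases the minimax complexity is
\[
\Theta\Big(n+\sqrt n\,H+\min\big\{(nH)^{2/3}\ln^{1/3}(1/\delta),\ nH\big\}\Big),
\]
for every $n$, every $H$ above a universal constant, and every $\delta$ below one. No logarithm is hidden. The convex method always returns an accurate point, and its expected cost is $\cO(n+\sqrt{nL\Delta/\epsilon})$. This improves the $\cO(n+\sqrt nL\Delta/\epsilon)$ guarantee of Li, Ma and Giannakis for loopless SARAH, as well as the later bounds for regularized accelerated methods. The lower bounds apply to arbitrary randomized algorithms. A high-confidence linear rate for strongly convex problems follows as a side result.
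\end{abstract}

\section{Introduction}
We study the empirical risk minimization problem
\begin{equation}\label{eq.prob}
\min_{\x\in\R^d}F(\x):=\frac1n\sum_{i\in[n]}f_i(\x),
\end{equation}
in which $[n]:=\{1,\dots,n\}$ and every loss $f_i$ has an $L$-Lipschitz gradient. We are given a point $\x_0$ with $F(\x_0)-\inf F\le\Delta$, and we seek a point where the gradient is small.

Deterministic methods for \eqref{eq.prob} never fail, but each full gradient takes a pass over the data. Variance reduction methods such as SVRG \citep{johnson}, SARAH \citep{nguyen}, SPIDER \citep{fang}, loopless SARAH (L2S) \citep{l2s} and PAGE \citep{page} mix occasional snapshot gradients with many sampled gradient differences. They are cheaper, at the price of a random outcome. The next two definitions make this tradeoff precise.

\begin{definition}
A call to the incremental first-order oracle (IFO) takes $(i,\x)$ and returns $\nabla f_i(\x)$.
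\end{definition}

\begin{definition}
A random point $\x$ is $(\epsilon,\delta)$-accurate if $\PP(\|\nabla F(\x)\|^2>\epsilon)\le\delta$. The complexity of a class of problems is the least $N$ such that some randomized algorithm, making at most $N$ IFO calls, returns an $(\epsilon,\delta)$-accurate point on every problem of the class, in every dimension.
\end{definition}

Our algorithms use gradients only. Our lower bounds also allow the oracle to return $f_i(\x)$, as in \citep{agarwal}. Throughout, we write
\begin{equation}\label{eq.psi}
K:=\frac{L\Delta}{\epsilon}\ge1,\qquad \ell:=\ln\frac1\delta,\qquad
\Psi(n,H,\ell):=n+\sqrt n\,H+\min\big\{(nH)^{2/3}\ell^{1/3},\ nH\big\}.
\end{equation}
The value $\ell=\infty$ corresponds to $\delta=0$.

Most guarantees for variance reduction hold in expectation. Repeating such a method and checking its outputs gives confidence $1-\delta$, but multiplies the whole cost by $\ell$. The high-probability analysis of SPIDER also carries multiplicative logarithmic factors. To our knowledge, the correct dependence on $\delta$ has not been determined for either convex or nonconvex sums. Our contributions are as follows.
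\begin{enumerate}
\item[\textbullet] \textbf{A certified method for convex problems:} C-SARAH always returns a point with $\|\nabla F\|^2\le\epsilon$. For all $\delta$ simultaneously, it does so within $\cO(\Psi(n,\sqrt K,\ell))$ calls with probability at least $1-\delta$.
\item[\textbullet] \textbf{Nonconvex and strongly convex problems:} A normalized variant has complexity $\cO(\Psi(n,K,\ell))$ without convexity. Restarting gives a high-confidence linear rate under strong convexity.
\item[\textbullet] \textbf{Matching lower bounds:} The convex and nonconvex bounds are optimal up to universal constants, from constant $\delta$ down to $\delta=0$. In particular, the cube root of $\ln(1/\delta)$ is the true price of confidence.
\end{enumerate}

\textbf{Notation.} Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $t_+:=\max\{t,0\}$. The symbols $\cO,\Omega,\Theta$ hide universal constants only. Sampled indices are independent and uniform on $[n]$.

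\section{Preliminaries}
The three settings are described by the following assumptions.
\begin{assumption}\label{as.1}
For all $i,\x,\y$, we have $\|\nabla f_i(\x)-\nabla f_i(\y)\|\le L\|\x-\y\|$.
\end{assumption}
\begin{assumption}\label{as.2}
The losses $f_1,\dots,f_n$ are convex.
\end{assumption}
\begin{assumption}\label{as.3}
The average $F$ is $\mu$-strongly convex. In this case $\kappa:=L/\mu$.
\end{assumption}
The \emph{nonconvex class} is defined by Assumption \ref{as.1} and the gap bound $\Delta$. The \emph{convex class} adds Assumption \ref{as.2}. We will often use the quantity
\[
V(\x,\y):=\frac1n\sum_{i\in[n]}\|\nabla f_i(\x)-\nabla f_i(\y)\|^2,
\]
which can be computed exactly with $2n$ calls.

\subsection{Recap of L2S and Later Work}
\textbf{Convex Problems.} SARAH tracks the gradient by $\bv_t=\bv_{t-1}+\nabla f_{i_t}(\x_t)-\nabla f_{i_t}(\x_{t-1})$, and L2S replaces $\bv_t$ with a snapshot gradient at random times. By Theorem 1 of \citet{l2s}, L2S reaches $\E\|\nabla F\|^2\le\epsilon$ with $\cO(n+\sqrt nK)$ expected calls. The refined analysis of \citet{condat} has the same order in terms of $\Delta$. Regularized Katyusha \citep{katyusha,small} needs $\cO((n+\sqrt{nK})\ln(2K))$ calls. \citet{kzhou} give an adaptive version, and note that known techniques yield an $\Omega(n+\sqrt{nK})$ lower bound. The deterministic method OGM-G needs $\cO(n\sqrt K)$ calls \citep{kim}.

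\textbf{Nonconvex Problems.} SPIDER, L2S and PAGE use $\cO(n+\sqrt nK)$ calls. \citet{peng} proved that this is optimal under Assumption \ref{as.1} when $\delta$ is a fixed constant.

\section{Certified SARAH}
We divide the work into $T$ rounds of $\cO(n)$ calls each. A union bound would require each round to fail with probability at most $\delta/T$. We instead ask for failure probability $e^{-s}$ with $s\approx1+\ell/T$, and arrange that a constant fraction of the rounds must go wrong before the whole run does. The effect is to replace $n$ by $n/s$ in the accuracy reached after $T$ rounds.

\subsection{C-SARAH for Convex Problems}\label{sec.cvx}
An accelerated method can lose all its progress in one bad round. C-SARAH therefore checks each round exactly and repeats it if necessary. Given the previous iterate $\x$, a center $\bc$ and a vector $\w$, a round approximately minimizes $F(\y)-\langle\w,\y\rangle+\frac\lambda2\|\y-\bc\|^2$. A candidate $\y$ is accepted if
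\begin{equation}\label{eq.test}
\|\nabla F(\y)-\w+\lambda(\y-\bc)\|^2\le\lambda^2\|\y-\bc\|^2+\frac\lambda LV(\x,\y).
\end{equation}
This test costs $2n$ calls. The outer loop is Alg.~\ref{alg.outer}, and candidates are produced by Alg.~\ref{alg.inner}.

\begin{algorithm}[t]
\caption{C-SARAH}\label{alg.outer}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\x_0$, $T$, $s\in[1,n]$, $\lambda=sL/n$, $\w_0=\mathbf 0$
\For{$t=1,\dots,T$}
\State $\bc_t=\x_{t-1}-\frac{T-t+1}{2\lambda}\w_{t-1}$
\Repeat
\State $\y=\textsc{Attempt}(\x_{t-1},\bc_t,\w_{t-1},s)$
\Until{\eqref{eq.test} holds with $(\x,\bc,\w)=(\x_{t-1},\bc_t,\w_{t-1})$}
\State $\x_t=\y$ and $\w_t=(1-\alpha_t)\w_{t-1}+\alpha_t\nabla F(\x_t)$, where $\alpha_t=\frac2{T-t+2}$
\EndFor
\State \textbf{Output:} $\x_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Attempt}(\x,\bc,\w,s)$}\label{alg.inner}
\begin{algorithmic}[1]
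\State \textbf{Initialize:} $\gamma=10^{-7}$, $\lambda_0=sL/n$, $\y_0=\bc$, $k=0$
\State Let $I$ consist of the $\lfloor s\rfloor$ indices with the largest $\|\nabla f_i(\x)-\nabla f_i(\bc)\|$
\State $\ba_i=\nabla f_i(\bc)$ for $i\in I$, and $\ba_i=\nabla f_i(\x)$ for $i\notin I$
\State $\bv_0=\frac1n\sum_i\ba_i-\w$ \Comment{Trimmed snapshot}
\While{$\lambda_k\le L$}
\State Define $G_i(\y)=\nabla f_i(\y)-\ba_i+\lambda_k(\y-\y_k)+\bv_k$
\State $u=s+k+2$, \ $J=\lceil uL/(\gamma^2\lambda_k)\rceil$, \ $\eta=\gamma/(36uL)$
\State $\z_0=\y_k$, and $\z_{j+1}=\z_j-\eta G_{i_j}(\z_j)$ for $j=0,\dots,J-1$
\State $\y_{k+1}=\frac1J\sum_{j=0}^{J-1}\z_j$
\State $\bv_{k+1}=$ the average of $G_i(\y_{k+1})$ over $J$ fresh indices \Comment{Recursive estimate}
\State Redefine $\ba_i=\nabla f_i(\y_{k+1})$, and set $\lambda_{k+1}=2\lambda_k$, $k=k+1$
\EndWhile
\State \textbf{Output:} $\y_k$
\end{algorithmic}
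\end{algorithm}

The vectors $\ba_i$ are evaluated only when needed, so one evaluation of $G_i$ costs two calls. The stages of Alg.~\ref{alg.inner} become geometrically shorter. They are linked by a SARAH-type recursion, which avoids taking a new snapshot at each stage.

The trimmed snapshot is what gives an exponentially small failure probability. Compared with the component gradients at the solution of the subproblem, those at $\x$ are accurate in mean square, but a few may be far off. Those at $\bc$ have uniformly bounded errors, but their mean square error may be too large. Replacing only $\lfloor s\rfloor$ of the former by the latter secures both properties.

We first state what one attempt achieves, and then what the accepted steps achieve. The proofs are in the Appendix.

\begin{lemma}\label{lem.attempt}
Let Assumptions \ref{as.1} and \ref{as.2} hold, and let $s\in[1,n]$ and $\lambda=sL/n$. For any $\x,\bc,\w$, Alg.~\ref{alg.inner} makes $\cO(n)$ calls, and its output satisfies \eqref{eq.test} with probability at least $1-e^{-s}$.
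\end{lemma}

\begin{lemma}\label{lem.outer}
Let Assumptions \ref{as.1} and \ref{as.2} hold, and let $\lambda>0$. Suppose $\bc_t$ and $\w_t$ are updated as in Alg.~\ref{alg.outer}, and each $\x_t$ is any point that passes the test. Then
\[
\|\nabla F(\x_T)\|^2\le\frac{8\lambda\,[F(\x_0)-F(\x_T)]}{T(T+1)}.
\]
\end{lemma}

\begin{theorem}\label{thm.cvx}
Let Assumptions \ref{as.1} and \ref{as.2} hold. For any $s\in[1,n]$ and $T\ge1$, C-SARAH terminates almost surely, and its output always satisfies
\[
\|\nabla F(\x_T)\|^2\le\frac{8sL\,[F(\x_0)-\inf F]}{nT^2}.
\]
The number of IFO calls is $\cO(nT)$ in expectation, and also with probability at least $1-e^{-sT}$.
\end{theorem}

Taking $s=1$ gives expected cost $\cO(n+\sqrt{nK})$. At the other extreme, for $\lambda=L$ the point $\y=\bc-(\nabla F(\bc)-\w)/L$ always passes \eqref{eq.test}, since the left side is then $\|\nabla F(\y)-\nabla F(\bc)\|^2$. We call this the \emph{deterministic version} of C-SARAH. Doubling $T$ whenever a run exceeds its budget covers the whole range in between.

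\begin{corollary}\label{cor.cvx}
For the convex class there is an algorithm, not depending on $\delta$, whose output always satisfies $\|\nabla F\|^2\le\epsilon$. For every $\delta\in[0,1)$, it stops within $\cO(\Psi(n,\sqrt K,\ell))$ calls with probability at least $1-\delta$.
\end{corollary}

\subsection{C-SARAH for Nonconvex Problems}\label{sec.nc}
Without convexity, \eqref{eq.test} no longer certifies progress. We use instead the normalized steps of SPIDER \citep{fang}, under which the harm done by a round is only linear in its estimation error. One candidate per round is checked with a full gradient; see Alg.~\ref{alg.nc}.

\begin{algorithm}[t]
\caption{C-SARAH-NC}\label{alg.nc}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\x_0^1=\x_0$, $T$, step length $h$
\For{$k=1,\dots,T$}
\State $\bv_0^k=\nabla F(\x_0^k)$
\For{$t=0,\dots,n-1$}
\State $\x_{t+1}^k=\x_t^k-h\,\bv_t^k/\|\bv_t^k\|$ \Comment{No move if $\bv_t^k=\mathbf 0$}
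\State $\bv_{t+1}^k=\bv_t^k+\nabla f_{i}(\x_{t+1}^k)-\nabla f_{i}(\x_t^k)$ for a fresh index $i$
\EndFor
\State Let $\y_k=\x_t^k$, where $t<n$ minimizes $\|\bv_t^k\|$
\State Compute $\nabla F(\y_k)$, and set $\x_0^{k+1}=\x_n^k$
\EndFor
\State \textbf{Output:} the $\y_k$ with the smallest $\|\nabla F(\y_k)\|$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.nc}
Let Assumption \ref{as.1} hold, let $s\ge1$, and put $E_k:=\max_{t<n}\|\bv_t^k-\nabla F(\x_t^k)\|$. With probability at least $1-e^{-sT}$, we have $\frac1T\sum_{k=1}^TE_k\le6Lh\sqrt{ns}$.
\end{lemma}

\begin{theorem}\label{thm.nc}
Let Assumption \ref{as.1} hold, let $s\ge1$, and choose $h^2=\Delta/(13LnT\sqrt{ns})$. Alg.~\ref{alg.nc} makes $4nT$ calls. With probability at least $1-e^{-sT}$, its output $\y$ satisfies
\[
\|\nabla F(\y)\|^2\le\frac{52L\Delta}{T}\sqrt{\frac sn}.
\]
\end{theorem}

\begin{corollary}\label{cor.nc}
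The complexity of the nonconvex class is $\cO(\Psi(n,K,\ell))$.
\end{corollary}

\subsection{C-SARAH for Strongly Convex Problems}\label{sec.sc}
Under Assumptions \ref{as.1}--\ref{as.3}, restarting Alg.~\ref{alg.outer} halves the squared gradient norm each time. The restarts share one allowance of failed attempts.

\begin{corollary}\label{cor.sc}
Let Assumptions \ref{as.1}--\ref{as.3} hold, and suppose $S:=\lceil\log_2(\|\nabla F(\x_0)\|^2/\epsilon)\rceil\ge1$. An $(\epsilon,\delta)$-accurate point can be found with $\cO(S\,\Psi(n,\sqrt\kappa,\ell/S))$ calls. In particular, $\cO\big((n+\sqrt{n\kappa})S+(n^2\kappa S^2\ell)^{1/3}\big)$ calls suffice.
\end{corollary}

\section{Optimality of C-SARAH}\label{sec.lb}
In this section $H=\sqrt K$ for the convex class and $H=K$ for the nonconvex class. The next lemma bounds from below the probability of being unlucky for $T$ rounds in a row.

\begin{lemma}\label{lem.lb}
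There is a universal constant $C$ such that the following holds for both classes. Let $n$ be a multiple of $48$, and let $T\ge1$ be an integer with $CT\le H\le\sqrt n\,T$. For every randomized algorithm making at most $nT/48$ calls, there is a problem in the class on which its output $\x$ satisfies
\[
\PP\big(\|\nabla F(\x)\|^2>\epsilon\big)>\exp\big(-CnT^3/H^2\big).
\]
\end{lemma}

\begin{theorem}\label{thm.opt}
There are universal constants $K_0,\delta_0>0$ such that, for all $n\ge1$, $K\ge K_0$ and $\delta\in[0,\delta_0]$, the complexity is
\begin{align*}
&\Theta\Big(n+\sqrt{nK}+\min\big\{(n^2K\ell)^{1/3},\ n\sqrt K\big\}\Big)&&\text{for the convex class},\\
&\Theta\Big(n+\sqrt n\,K+\min\big\{(n^2K^2\ell)^{1/3},\ nK\big\}\Big)&&\text{for the nonconvex class}.
\end{align*}
\end{theorem}

There are three regimes. For $\ell\le\max\{H/\sqrt n,\,n/H^2\}$, confidence costs only a constant factor. Beyond this point the cost grows like $\ell^{1/3}$. For $\ell\ge nH$, randomization saves at most a constant factor over deterministic methods.

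\section{Discussions}
\subsection{Comparison with Related Algorithms}
Several parts of C-SARAH come from earlier work.

d1) The outer loop is an inexact proximal relative of OGM-G \citep{kim} and of the gradient-reducing methods of \citet{lee} and \citet{mirror}. Without its last term, \eqref{eq.test} is a relative error criterion of the kind used by \citet{monteiro}. Allowing extra error proportional to a Bregman divergence from the previous iterate is the idea behind RECAPP \citep{recapp}. That criterion holds in expectation and involves the unknown proximal point. Ours can be checked from gradients, so bad rounds can be discarded.

d2) Doubling a regularizer to reduce the gradient is due to \citet{small}; see also \citep{lan}, and \citep{davis} for its use in boosting confidence. The closest precedent for Alg.~\ref{alg.inner} is \citep{qzhou}. That work carries a recursive estimate across such stages and treats its error as a constant shift, obtaining $\cO(n+\sqrt nLR/\sqrt\epsilon)$ expected calls for monotone inclusions with initial distance $R$. We add the trimmed snapshot and an exponential tail bound, and use convexity of the components to shorten the stages.

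d3) The iteration in Alg.~\ref{alg.nc} is that of SPIDER. The gain comes from bounding the error on average over the rounds, and from choosing the step length and the output accordingly.

\subsection{Comparison with Known Lower Bounds}
Our convex instance uses the chain of \citet{carmon}. We flatten its links near zero and rotate it randomly, following \citet{woodworth}. Their deterministic lower bound places each link in components that have not been queried. We place it in a random set, and compute the probability that the same thing happens by chance.

For nonconvex problems, the $\Omega(\sqrt nK)$ term is quoted from \citet{peng}, and we borrow their idea of weakly biased sign tables. In their construction each stage hides a high-dimensional sign vector. To obtain the term involving $\ell$, each of our stages hides a single bit, which is much more likely to be missed. A tree of decoys keeps the algorithm from simply trying both values.

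\section{Conclusions and Future Work}
We have determined the IFO complexity of making the gradient small at every confidence level, for convex and for nonconvex finite sums. The results concern oracle complexity only. The constants in Alg.~\ref{alg.inner} are very large, and we make no claim about practical speed. It remains open whether a single-loop method such as L2S can attain the convex bound, what the exact complexity is under strong convexity, and what happens in fixed dimension.

\newpage
\appendix
\begin{center}{\huge\bf Appendix}\end{center}

\section{Useful Lemmas and Facts}
\begin{lemma}\label{lem.nest}
\citep[Theorem 2.1.5]{nesterov} A convex function $f$ with $L$-Lipschitz gradient satisfies
\begin{align*}
f(\x)&\ge f(\y)+\langle\nabla f(\y),\x-\y\rangle+\tfrac1{2L}\|\nabla f(\x)-\nabla f(\y)\|^2,\\
\langle\nabla f(\x)-\nabla f(\y),\x-\y\rangle&\ge\tfrac1L\|\nabla f(\x)-\nabla f(\y)\|^2.
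\end{align*}
\end{lemma}

\begin{lemma}\label{lem.pin}
\citep[Theorems 3.4 and 3.5]{pinelis} Let $M_0=0,M_1,\dots,M_J$ be a martingale in a Euclidean space, with increments of norm at most $b$. Then, for $r>0$,
\[
\PP\big(\max_j\|M_j\|\ge r\big)\le2\exp\Big(-\frac{r^2}{2Jb^2}\Big).
\]
If the increments also have conditional second moments at most $\sigma^2$, this probability is at most $2\exp\big(-r^2/(2J\sigma^2+2br/3)\big)$.
\end{lemma}

We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

For $\lambda>0$, define
\[
\rho_\lambda(\y,\y'):=\Big(\lambda^2\|\y-\y'\|^2+\frac\lambda LV(\y,\y')\Big)^{1/2}.
\]
This is the Euclidean distance after the embedding $\y\mapsto\big(\lambda\y,\ \sqrt{\lambda/(nL)}\,(\nabla f_i(\y))_{i\in[n]}\big)$. It therefore obeys the triangle inequality. Also $\rho_{2\lambda}\le2\rho_\lambda$.

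\begin{lemma}\label{lem.rho}
Let Assumptions \ref{as.1} and \ref{as.2} hold. Let $\Phi$ be the sum of $F+\frac\lambda2\|\cdot\|^2$ and an affine function, and let $\y^*$ be its minimizer. Then, for all $\y$,
\[
\rho_\lambda(\y,\y^*)^2\le2\lambda[\Phi(\y)-\Phi(\y^*)]\qquad\text{and}\qquad\rho_\lambda(\y,\y^*)\le\|\nabla\Phi(\y)\|.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_\lambda(\y,\y^*)$, and average Lemma \ref{lem.nest} over the components. The first inequality gives $\Phi(\y)-\Phi(\y^*)\ge\rho^2/(2\lambda)$. The second gives $\rho^2/\lambda\le\langle\nabla\Phi(\y),\y-\y^*\rangle\le\|\nabla\Phi(\y)\|\rho/\lambda$.
\end{proof}

\section{Technical Proofs in Section \ref{sec.cvx}}
\subsection{Proof of Lemma \ref{lem.attempt}}
Let $m\ge1$ be the first index with $\lambda_m>L$, so the output is $\y_m$. Put $q_k:=L/\lambda_k=2^{-k}n/s$. The trimmed snapshot costs at most $3n$ calls. Stage $k$ costs $4J=\cO((s+k+2)q_k)$ calls, and these costs sum to $\cO(n)$.

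Define
\begin{align*}
A_0(\y)&:=\nabla F(\y)-\w+\lambda(\y-\bc),\\
A_k(\y)&:=\nabla F(\y)-\nabla F(\y_k)+\lambda_k(\y-\y_k)+\bv_k\qquad(1\le k\le m).
\end{align*}
In stage $k$, the mean of the $G_i$ is $A_k$. It is the gradient of a function $\Phi_k$ as in Lemma \ref{lem.rho}, with parameter $\lambda_k$. Let $\y_k^*$ be its zero, and put $\bxi_k:=\bv_{k+1}-A_k(\y_{k+1})$. Then
\begin{equation}\label{eq.shift}
A_{k+1}(\y)=A_k(\y)+\bxi_k+\lambda_k(\y-\y_{k+1}),
\end{equation}
because the two sides differ by a constant and agree at $\y_{k+1}$.

Say that stage $k$ \emph{has level $B$} if its starting point and its vectors $\ba_i$ satisfy
\begin{equation}\label{eq.level}
\lambda_k\|\y_k-\y_k^*\|\le B,\qquad
\frac1n\sum_i\|\ba_i-\nabla f_i(\y_k^*)\|^2\le q_kB^2,\qquad
\max_i\|\ba_i-\nabla f_i(\y_k^*)\|\le q_kB.
\end{equation}
For $k\ge1$ we have $\ba_i=\nabla f_i(\y_k)$, so $\rho_{\lambda_k}(\y_k,\y_k^*)\le B$ implies \eqref{eq.level}.

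\begin{lemma}\label{lem.stage}
Condition on the history before a stage $k<m$ that has level $B>0$. With probability at least $1-3e^{-u}$, where $u=s+k+2$,
\[
\rho_{\lambda_k}(\y_{k+1},\y_k^*)\le B/80\qquad\text{and}\qquad\|\bxi_k\|\le B/80.
\]
\end{lemma}
\begin{proof}
In this proof, drop the index $k$ from $\lambda_k,q_k,A_k,\Phi_k,\y_k^*$, and put $R:=B/\lambda$. The vectors $\bze_i:=G_i(\y^*)$ have mean zero, so they are the centered versions of $\nabla f_i(\y^*)-\ba_i$. By \eqref{eq.level},
\[
\|\bze_i\|\le2LR,\qquad\frac1n\sum_i\|\bze_i\|^2\le L\lambda R^2.
\]
Put $\be_j:=\z_j-\y^*$ and $P_j:=\langle G_{i_j}(\z_j)-\bze_{i_j},\be_j\rangle$. Let $\E_j$ denote expectation over $i_j$, and set
\[
p_j:=\E_jP_j=\langle A(\z_j),\be_j\rangle\ge\Phi(\z_j)-\Phi(\y^*).
\]
Each $G_i$ is the $2L$-Lipschitz gradient of a convex function. Hence $\|G_{i_j}(\z_j)-\bze_{i_j}\|^2\le2LP_j$ and $0\le P_j\le2L\|\be_j\|^2$. Expanding the update gives
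\[
\|\be_{j+1}\|^2\le\|\be_j\|^2-2\eta P_j-2\eta\langle\bze_{i_j},\be_j\rangle+4\eta^2LP_j+2\eta^2\|\bze_{i_j}\|^2.
\]
Since $\eta\le1/(4L)$, it follows that
\begin{equation}\label{eq.sgd}
\|\be_{j+1}\|^2+\frac\eta2p_j\le\|\be_j\|^2+\eta Y_j,\qquad
Y_j:=\Big(\frac{p_j}2-P_j\Big)-2\langle\bze_{i_j},\be_j\rangle+2\eta\|\bze_{i_j}\|^2.
\end{equation}

Suppose $\|\be_j\|\le2R$. The three terms of $Y_j$ are bounded in absolute value by $8LR^2$, $8LR^2$ and $2LR^2$. Their second moments are at most $8LR^2p_j$, $16L\lambda R^4$ and $L\lambda R^4$. Thus
\[
|Y_j|\le18LR^2,\qquad\E_jY_j\le-\frac{p_j}2+2\eta L\lambda R^2,\qquad\E_jY_j^2\le24LR^2p_j+51L\lambda R^4.
\]
Let $\theta:=\gamma/(LR^2)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and $\eta\le\gamma/L$, we get
\[
\E_je^{\theta Y_j}\le1-\theta p_j\Big(\frac12-24\gamma\Big)+\frac{53\gamma^2}q\le e^{53\gamma^2/q}.
\]
Put $\tilde Y_j:=Y_j\mathbf 1\{\|\be_j\|\le2R\}$. By Ville's inequality and $J\le2uq/\gamma^2$, with probability at least $1-e^{-u}$ we have, for all $t\le J$,
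\[
\eta\sum_{j<t}\tilde Y_j\le\frac\eta\theta\Big(u+\frac{53\gamma^2J}q\Big)\le\frac{107}{36}R^2\le3R^2.
\]
On this event, induction on $t$ using \eqref{eq.sgd} and $\|\be_0\|\le R$ shows that $\|\be_t\|^2+\frac\eta2\sum_{j<t}p_j\le4R^2$ for all $t\le J$. By convexity,
\[
\Phi(\y_{k+1})-\Phi(\y^*)\le\frac1J\sum_{j<J}p_j\le\frac{8R^2}{\eta J}\le288\gamma\lambda R^2.
\]
Lemma \ref{lem.rho} gives $\rho_\lambda(\y_{k+1},\y^*)^2\le576\gamma B^2\le(B/80)^2$.

Now condition on such a $\y_{k+1}$. The vectors $\nabla f_i(\y_{k+1})-\ba_i$ have norm at most $2qB$ and mean square at most $4qB^2$. The error $\bxi_k$ is an average of $J$ independent centered samples of them. Apply Lemma \ref{lem.pin} with $b=4qB$, $\sigma^2=4qB^2$ and $r=JB/80$. It gives
\[
\PP(\|\bxi_k\|>B/80)\le2e^{-J/(10^5q)}\le2e^{-u}.\qedhere
\]
\end{proof}

Let $D(\y)$ be the square root of the right side of \eqref{eq.test}, and put $D^*:=D(\y_0^*)$. If $D^*=0$, then $\bc=\y_0^*$, $\ba_i=\nabla f_i(\bc)$ for all $i$, and $\bv_0=\mathbf 0$. The iterates never move, and the test is passed. Assume from now on that $D^*>0$.

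\textbf{Step 1: stage $0$ has level $3D^*$.} The first condition in \eqref{eq.level} is immediate. Since $|I|/n\le1/q_0$,
\[
\frac1n\sum_i\|\ba_i-\nabla f_i(\y_0^*)\|^2\le V(\x,\y_0^*)+\frac{L^2}{q_0}\|\bc-\y_0^*\|^2=q_0(D^*)^2.
\]
For every $i$ we have $\|\nabla f_i(\bc)-\nabla f_i(\y_0^*)\|\le q_0D^*$, which gives the third condition on $I$. Let $i\notin I$. The set $I\cup\{i\}$ has more than $n/q_0$ elements, so it contains an index $j$ with
\[
\|\nabla f_j(\x)-\nabla f_j(\y_0^*)\|^2\le q_0V(\x,\y_0^*)\le(q_0D^*)^2.
\]
By the choice of $I$,
\[
\|\nabla f_i(\x)-\nabla f_i(\bc)\|\le\|\nabla f_j(\x)-\nabla f_j(\bc)\|\le2q_0D^*.
\]
Hence $\|\ba_i-\nabla f_i(\y_0^*)\|\le3q_0D^*$.

\textbf{Step 2: the levels decay.} Put $B_k:=3D^*/20^k$. Suppose stage $k$ has level $B_k$ and the conclusion of Lemma \ref{lem.stage} holds. By \eqref{eq.shift}, $\|A_{k+1}(\y_k^*)\|\le2B_k/80$. The triangle inequality and Lemma \ref{lem.rho} yield
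\[
\rho_{\lambda_{k+1}}(\y_{k+1},\y_{k+1}^*)\le2\rho_{\lambda_k}(\y_{k+1},\y_k^*)+\|A_{k+1}(\y_k^*)\|\le B_k/20=B_{k+1}.
\]
So stage $k+1$ has level $B_{k+1}$. These conclusions hold for all $k<m$, except with probability at most $\sum_{k\ge0}3e^{-s-k-2}\le e^{-s}$. We work on this event.

\textbf{Step 3: the test is passed.} We have $\bv_1=A_0(\y_1)+\bxi_0$ and, for $k\ge1$,
\[
\bv_{k+1}-\bv_k=A_0(\y_{k+1})-A_0(\y_k)+(\lambda_k-\lambda)(\y_{k+1}-\y_k)+\bxi_k.
\]
Summing gives
\[
A_0(\y_m)=\bv_m-\sum_{k=0}^{m-1}\bxi_k-\sum_{k=1}^{m-1}(\lambda_k-\lambda)(\y_{k+1}-\y_k).
\]
Here $\|\bv_m\|=\|A_m(\y_m)\|\le(L+\lambda_m)\|\y_m-\y_m^*\|\le2B_m$. Also $\|\bxi_k\|\le B_{k+1}$ and $\lambda_k\|\y_{k+1}-\y_k\|\le2B_k$. Therefore
\[
\|A_0(\y_m)\|\le3\sum_{k\ge1}B_k=\frac9{19}D^*\le\frac12D^*.
\]
In the embedding that defines $\rho_\lambda$, the function $D$ is the distance to a fixed point. Together with Lemma \ref{lem.rho}, this gives
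\[
2\|A_0(\y_m)\|\le D^*\le D(\y_m)+\rho_\lambda(\y_m,\y_0^*)\le D(\y_m)+\|A_0(\y_m)\|.
\]
Thus $\|A_0(\y_m)\|\le D(\y_m)$, which is \eqref{eq.test}.\qed

\subsection{Proof of Lemma \ref{lem.outer}}
Put $\bh_t:=\nabla F(\x_t)-\w_{t-1}$, so that $\w_t=\w_{t-1}+\alpha_t\bh_t$. Expanding the square shows that \eqref{eq.test} is equivalent to
\begin{equation}\label{eq.test2}
\langle\bh_t,\bc_t-\x_t\rangle+\frac{V(\x_{t-1},\x_t)}{2L}\ge\frac{\|\bh_t\|^2}{2\lambda}.
\end{equation}
Define
\[
U_t:=F(\x_t)-F(\x_T)+\langle\w_t,\x_T-\x_t\rangle,\qquad
U_t':=F(\x_t)-F(\x_T)+\langle\w_{t-1},\x_T-\x_t\rangle.
\]
By Lemma \ref{lem.nest}, the definition of $\bc_t$, and \eqref{eq.test2},
\[
U_{t-1}-U_t'\ge\langle\bh_t,\x_{t-1}-\x_t\rangle+\frac{V(\x_{t-1},\x_t)}{2L}
\ge\frac{T-t+1}{2\lambda}\langle\bh_t,\w_{t-1}\rangle+\frac{\|\bh_t\|^2}{2\lambda}.
\]
Convexity gives $F(\x_t)-F(\x_T)+\langle\nabla F(\x_t),\x_T-\x_t\rangle\le0$, and hence $U_t\le(1-\alpha_t)U_t'$.

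Let $\beta_t:=1/[(T-t)(T-t+1)]$ for $0\le t<T$, and $\beta_T:=0$. For $1\le t<T$ we have $\beta_t(1-\alpha_t)=\beta_{t-1}$, while $U_T'=0$. So $\beta_tU_t\le\beta_{t-1}U_t'$ for all $1\le t\le T$. Since $\beta_{t-1}(T-t+1)=\alpha_t/2$ and $\beta_{t-1}\ge\alpha_t^2/4$,
\[
\beta_{t-1}U_{t-1}-\beta_tU_t\ge\frac{2\alpha_t\langle\bh_t,\w_{t-1}\rangle+\alpha_t^2\|\bh_t\|^2}{8\lambda}=\frac{\|\w_t\|^2-\|\w_{t-1}\|^2}{8\lambda}.
\]
Summing yields $\|\w_T\|^2\le8\lambda\beta_0U_0$. Finally, $U_0=F(\x_0)-F(\x_T)$, and $\w_T=\nabla F(\x_T)$ because $\alpha_T=1$.\qed

\subsection{Proof of Theorem \ref{thm.cvx}}
The accuracy bound is Lemma \ref{lem.outer} with $\lambda=sL/n$. By Lemma \ref{lem.attempt}, an attempt and its test cost $\cO(n)$ calls, and the attempt fails with conditional probability at most $e^{-s}$. The expected number of attempts is therefore at most $T/(1-e^{-1})$. If more than $5T$ attempts are needed, at least $4T$ of the first $5T$ fail. The probability of this is at most
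\begin{equation}\label{eq.binom}
\binom{5T}{T}e^{-4sT}\le(5e)^Te^{-4sT}\le e^{-sT},
\end{equation}
since $5e\le e^3$ and $s\ge1$.\qed

\subsection{Proof of Corollary \ref{cor.cvx}}
For $j=0,1,\dots$, put $T_j:=2^j\lceil\sqrt{8K/n}\rceil$ and $s_j:=nT_j^2/(8K)\ge1$. If $T_j\le\sqrt{8K}$, then $s_j\le n$. In this case run Alg.~\ref{alg.outer} from $\x_0$ with $(s_j,T_j)$, and abandon the run if it is unfinished after $5T_j$ attempts. If $T_j>\sqrt{8K}$, run the deterministic version for $T_j$ steps. Return the output of the first completed run. By Lemma \ref{lem.outer}, it satisfies $\|\nabla F\|^2\le\epsilon$.

Let $j$ be the first index with $T_j>\min\{(8K\ell/n)^{1/3},\sqrt{8K}\}$. Either run $j$ is deterministic, or by \eqref{eq.binom} it is abandoned with probability at most $\exp(-nT_j^3/(8K))\le\delta$. Runs $0,\dots,j$ together cost $\cO(nT_j)=\cO(\Psi(n,\sqrt K,\ell))$ calls.\qed

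\section{Technical Proofs in Section \ref{sec.nc}}
\subsection{Proof of Lemma \ref{lem.nc}}
Given the history before round $k$, the error $\bv_t^k-\nabla F(\x_t^k)$ is a martingale in $t$. It starts at zero and has increments of norm at most $2Lh$. Put $X_k:=\exp(E_k^2/(16nL^2h^2))$. Lemma \ref{lem.pin} gives the conditional bound $\PP(X_k\ge y)\le2y^{-2}$ for $y>1$. So the conditional mean of $X_k$ is at most $3$, and $\E\prod_kX_k\le3^T$. By Markov's inequality, with probability at least $1-e^{-sT}$,
\[
\sum_kE_k^2\le16nL^2h^2(s+\ln3)T\le36nL^2h^2sT.
\]
The claim follows from the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Theorem \ref{thm.nc}}
Smoothness gives $F(\x_{t+1}^k)\le F(\x_t^k)-h\|\bv_t^k\|+hE_k+Lh^2/2$. Also $\|\nabla F(\y_k)\|\le\frac1n\sum_{t<n}\|\bv_t^k\|+E_k$. Summing over all steps, on the event of Lemma \ref{lem.nc} we obtain
\[
\min_k\|\nabla F(\y_k)\|\le\frac\Delta{hnT}+\frac2T\sum_kE_k+\frac{Lh}2\le\frac\Delta{hnT}+13Lh\sqrt{ns}.
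\]
Substituting $h$ and squaring proves the bound.\qed

\subsection{Proof of Corollary \ref{cor.nc}}
For $\delta>0$, take $T=\lceil52K/\sqrt n+((52K)^2\ell/n)^{1/3}\rceil$ and $s=\max\{1,\ell/T\}$. Then $e^{-sT}\le\delta$ and $52K\sqrt{s/n}\le T$. The cost is $\cO(n+\sqrt nK+(nK)^{2/3}\ell^{1/3})$. Gradient descent, returning its best iterate, succeeds surely with $\cO(nK)$ calls. Use whichever method is cheaper.\qed

\section{Technical Proofs in Section \ref{sec.sc}}
\subsection{Proof of Corollary \ref{cor.sc}}
Strong convexity gives $F(\x)-\min F\le\|\nabla F(\x)\|^2/(2\mu)$. By Lemma \ref{lem.outer}, a run with $T^2\ge8\lambda/\mu$ halves the squared gradient norm. The deterministic version therefore needs $\cO(Sn\sqrt\kappa)$ calls.

For $\delta>0$, put $T=\lceil\sqrt{8\kappa/n}+(8\kappa\ell/(nS))^{1/3}\rceil$ and $s=\max\{1,\ell/(ST)\}$, so that $T^2\ge8s\kappa/n$. If $s>n$, then $T^2>8\kappa$, and the deterministic version costs $\cO(SnT)$. Otherwise, make $S$ consecutive runs of Alg.~\ref{alg.outer}. They need $ST$ accepted attempts in total. By \eqref{eq.binom} with $ST$ in place of $T$, their cost is $\cO(SnT)$ except with probability $e^{-sST}\le\delta$. The smaller of the two bounds is $\cO(S\,\Psi(n,\sqrt\kappa,\ell/S))$.\qed

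\section{Technical Proofs in Section \ref{sec.lb}}
We take $\x_0=\mathbf 0$ and use two standard reductions. First, it suffices to give a distribution over problems on which every deterministic algorithm fails with the stated probability; one then averages over the random seed. Second, suppose a problem has smoothness $L_0$, gap at most $\Delta_0$ and accuracy threshold $\epsilon_0$, with $L_0\Delta_0/\epsilon_0\le K$. Replace $f_i(\x)$ by $af_i(b\x)$, where $ab^2L_0=L$ and $a^2b^2\epsilon_0=\epsilon$. The new problem has smoothness $L$, gap at most $\Delta$ and threshold $\epsilon$.

Fix a smooth nonincreasing function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\subsection{Proof of Lemma \ref{lem.lb} for Convex Problems}
\textbf{The instance.} Let $1\le s\le n/4$ and $T\ge1$ be integers. Put $\tau:=1/(4T)$ and $R:=4T^{3/2}$. On $\R^T$, define the links
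\[
\phi_1(\z):=\frac{(z_1-1)^2}{2T},\qquad\phi_j(\z):=\frac12\big(|z_{j-1}-z_j|-2\tau\big)_+^2\quad(2\le j\le T),
\]
and let $\phi:=\sum_j\phi_j$. Draw independent uniform $s$-element subsets $S_1,\dots,S_T$ of $[n]$. Independently, draw a uniform $d\times T$ matrix $\mathbf U$ with orthonormal columns $\bu_1,\dots,\bu_T$. Set
\[
g_i:=\sum_{j:\,i\in S_j}\phi_j,\qquad f_i(\x):=\chi(\|\x\|/R)\,g_i(\mathbf U^\top\x)+C_1(\|\x\|-R/2)_+^2.
\]
The average of the $g_i$ is $(s/n)\phi$.

Each $g_i$ is convex with $4$-Lipschitz gradient. On the ball of radius $2R$, its value is $\cO(R^2)$ and its gradient is $\cO(R)$. The first two derivatives of the cutoff are $\cO(1/R)$ and $\cO(1/R^2)$. So we may fix a universal $C_1\ge1$ such that the gradient of the first term of $f_i$ is $C_1$-Lipschitz and has norm at most $C_1R/2$.

The first term of $f_i$ is convex on $\|\x\|<R$. The second is convex everywhere, and its Hessian is at least $C_1\mathbf I$ on $\|\x\|\ge R$. Hence $f_i$ is convex, with smoothness $L_0:=3C_1$. Since $F\ge0$, the gap is at most $\Delta_0:=F(\mathbf 0)=s/(2nT)$.

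\textbf{Large gradient.} We claim that
\begin{equation}\label{eq.large}
\|\x\|\ge R\ \text{ or }\ |\langle\bu_T,\x\rangle|<\tau\quad\Longrightarrow\quad\|\nabla F(\x)\|^2>\epsilon_0:=\frac{s^2}{32n^2T^3}.
\end{equation}
If $\|\x\|\ge R$, the radial term has gradient norm at least $C_1R$, so $\|\nabla F(\x)\|\ge C_1R/2>1$.

Otherwise let $\z=\mathbf U^\top\x$. Put $p_1:=(1-z_1)/T$, $p_{T+1}:=0$, and $p_j:=\partial\phi_j/\partial z_{j-1}$ for $2\le j\le T$. Then $\partial_j\phi=p_{j+1}-p_j$, so $|p_j|\le\sqrt T\|\nabla\phi(\z)\|$ for all $j$. Consequently,
\[
1-\tau\le1-z_T\le T|p_1|+\sum_{j=2}^T(|p_j|+2\tau)\le2T^{3/2}\|\nabla\phi(\z)\|+2\tau(T-1).
\]
This gives $\|\nabla\phi(\z)\|\ge1/R$. If $\|\x\|\le R/2$, then $\nabla F(\x)=\frac sn\mathbf U\nabla\phi(\z)$, and \eqref{eq.large} follows. If $R/2<\|\x\|<R$, then $\nabla F(\x)=\frac sn(\mathbf U\nabla\phi(\z)+t\x/\|\x\|)$ for some $t\ge0$. Since $\langle\nabla\phi(\z),\z\rangle\ge z_1(z_1-1)/T\ge-1/4$,
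\[
\frac{n^2}{s^2}\|\nabla F(\x)\|^2\ge\frac1{R^2}-\frac tR+t^2\ge\frac3{4R^2}>\frac1{32T^3}.
\]
This proves \eqref{eq.large}.

\textbf{An ideal run.} Consider a deterministic algorithm making $N\le nT/4$ calls. Run it against the following oracle, which keeps a counter $j$, initially $0$. On the query $(i,\x)$, the oracle increases $j$ by one if $j<T$ and $i\in S_{j+1}$. It then answers for $f_i$ with all links beyond $j$ deleted. To define all waiting times, continue after termination with dummy queries that cycle through $[n]$.

When the counter reaches $j<T$, the set $S_{j+1}$ has not been consulted. Given $\mathbf U,S_1,\dots,S_j$, the subsequent queries are determined until one of them hits $S_{j+1}$. So the next $n/2$ queries all miss it with conditional probability at least
\[
\binom{n/2}{s}\Big/\binom ns=\prod_{t<s}\frac{n/2-t}{n-t}\ge3^{-s}.
\]
For $s=1$ this ratio is $1/2$. Hence the counter is below $T$ after $N$ calls with probability at least $\pi_s$, where $\pi_s:=3^{-sT}$ for $s>1$ and $\pi_1:=1/2$. For $s=1$ we used that the number of waits longer than $n/2$ stochastically dominates a $\mathrm{Binomial}(T,1/2)$ variable.

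\textbf{Comparison with the real run.} Call a query point, or the output, \emph{exceptional} if $\|\x\|<2R$ and $|\langle\bu_l,\x\rangle|\ge\tau$ for some $l>j$, where $j$ is the counter when $\x$ is chosen. Given the sets, the ideal run up to that moment depends on $\mathbf U$ only through $\bu_1,\dots,\bu_j$. Each later column is conditionally uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, an exceptional point occurs with probability at most
\[
\frac{4R^2T(N+1)}{\tau^2(d-T)}.
\]
Choose $d$ so large that this is at most $\pi_s/2$.

At a query that is not exceptional, either the cutoff vanishes together with its gradient, or all links $l\ge j+2$ do. Link $j+1$ is either absent from $f_i$ or included in the ideal answer. Thus, if no point is exceptional, the ideal and real runs coincide. Combining this with \eqref{eq.large} and $L_0\Delta_0/\epsilon_0=16L_0nT^2/s$, we obtain
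\begin{equation}\label{eq.cvxlb}
K\ge16L_0nT^2/s\ \text{ and }\ N\le nT/4\quad\Longrightarrow\quad\PP(\text{failure})\ge\pi_s/2.
\end{equation}

To finish, take $s=\lceil16L_0nT^2/H^2\rceil$. Since $H\le\sqrt nT$, we have $s=\cO(nT^2/H^2)$. Since $H\ge CT$, we have $s\le n/4$ when $C$ is large. Increasing $C$ if necessary, $\pi_s/2\ge3^{-sT}/2>\exp(-CnT^3/H^2)$.\qed

\subsection{Proof of Lemma \ref{lem.lb} for Nonconvex Problems}
\textbf{The instance.} Consider the complete binary tree of depth $T$. Write $|\omega|$ for the depth of a node $\omega$, and $\omega^-$ for its parent. The variable is $\x=(\z_1,\dots,\z_T)$ with $\z_j\in\R^{2^j}$. The standard basis vectors $\be_\omega$ of $\R^{2^j}$ are indexed by the nodes of depth $j$. Set $\Gamma_{\rm root}:=1$ and, for $|\omega|=j\ge1$,
\[
\Gamma_\omega(\x):=\chi(4\|\z_j-\be_\omega\|),\qquad\psi_\omega(\x):=\Gamma_{\omega^-}(\x)\,e^{-\|\z_j-\be_\omega\|^2}.
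\]

Let $1\le r\le n/8$ be an integer. Draw a uniform root-to-leaf path $\sigma=(\sigma_0,\dots,\sigma_T)$. Each node $\omega$ other than the root independently receives a column $(\xi_{\omega,i})_{i\in[n]}\in\{\pm1\}^n$. Off the path, the column is uniform among those with sum $0$; we call this the \emph{null law}. On the path, it is uniform among those with sum $2r$; we call this the \emph{planted law}. With $W(\x):=\sum_j(\|\z_j\|-2)_+^2$, define
\[
f_i:=W-\sum_{\omega\ne{\rm root}}\xi_{\omega,i}\psi_\omega,\qquad\text{so that}\qquad F=W-\frac{2r}n\sum_{j=1}^T\psi_{\sigma_j}.
\]

The gates $\Gamma_\omega$ of a given depth have disjoint closed supports. So, near any point, at most two of the $\psi_\omega$ of depth $j$ are nonzero. They have bounded Hessians and depend only on $(\z_{j-1},\z_j)$. Summing the odd and even depths separately shows that $f_i$ has smoothness $L_0=\cO(1)$. Also $F(\mathbf 0)\le0$ and $F\ge-\Delta_0$, where $\Delta_0:=2rT/n$.

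\textbf{Large gradient.} Suppose $\|\z_T-\be_{\sigma_T}\|>1/4$. Let $j$ be the first index with $t:=\|\z_j-\be_{\sigma_j}\|>1/4$. Then $\Gamma_{\sigma_{j-1}}=1$, and since $\chi$ is nonincreasing,
\[
\nabla_{\z_j}F=\nabla_{\z_j}W+\frac{2r}n\big(2e^{-t^2}+b\big)(\z_j-\be_{\sigma_j})\qquad\text{for some }b\ge0.
\]
The two terms have nonnegative inner product, because the first is a nonnegative multiple of $\z_j$ that vanishes for $\|\z_j\|\le2$. If $t>4$, the first term has norm above $2$. If $t\le4$, the second has norm above $e^{-16}r/n$. Hence $\|\nabla F\|^2>\epsilon_0:=e^{-32}r^2/n^2$. Note that $L_0\Delta_0/\epsilon_0\le C_2nT/r$ for a universal $C_2$.

\textbf{An adversarial run.} A query $(i,\x)$ \emph{probes} the node $\nu$, with $|\nu|<T$, if $\x$ lies in the support of $\Gamma_\nu$. It probes at most one node per depth. Its answer is determined by the entries $\xi_{\omega,i}$ of the children $\omega$ of the probed nodes, and we say that these entries are \emph{revealed}. For a deterministic algorithm, the sequence $\mathcal T$ of revealed entries determines the whole run. Pad the run to $T$ rounds of $k:=n/48$ queries each.

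We generate $\mathcal T$ and a path $\hat\sigma=\hat\sigma(\mathcal T)$ under an auxiliary law $\mathbb Q$. The node $\hat\sigma_0$ is the root, and $\hat\sigma_j$ is \emph{declared} at the end of round $j$. New entries are drawn one at a time, each conditionally on the entries already revealed in its column. We use the planted law if the column's node has been declared, and the null law otherwise.

The declarations follow a potential in the style of \citet{erdos}. Let $c(\nu)$ be the number of probes of $\nu$ so far, and put
\[
\Lambda(\nu):=\sum_{\omega}(3/4)^{|\omega|-|\nu|}c(\omega),
\]
where the sum runs over $\nu$ and its descendants. For $j<T$, let $\hat\sigma_j$ be the child of $\hat\sigma_{j-1}$ with the smaller $\Lambda$. Let $\hat\sigma_T$ be a child of $\hat\sigma_{T-1}$ for which the output has $\|\z_T-\be_{\hat\sigma_T}\|>1/4$; at least one child qualifies. Break ties by a fixed rule.

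A round increases any $\Lambda(\nu)$ by at most $4k$. Also, the smaller of the potentials of the two children is at most $\frac23\Lambda(\nu)$. By induction, $\Lambda(\hat\sigma_{j-1})$ is at most $8k$ at the start of round $j$, and at most $12k=n/4$ at its end. So at most $n/4$ entries of the column of $\hat\sigma_j$ are revealed before that node is declared. Since $n/2-r\ge n/4$, these entries are consistent with the planted law, and $\mathbb Q$ is well defined.

\textbf{Change of measure.} Fix a path $\sigma$. Consider the revealed entries that lie in a column of $\sigma$, are among the first $n/4$ revealed in that column, and were drawn from the null law. Let $Z_\sigma$ be the product, over these entries, of the null conditional probability of the observed value divided by its planted conditional probability. There are at most $Tn/4$ factors. Whether an entry contributes a factor is known before it is drawn.

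Suppose a column has so far shown $a_+$ plus signs and $a_-$ minus signs, with $a_++a_-<n/4$. The null and planted probabilities of a plus sign are
\[
p_0=\frac{n/2-a_+}{n-a_+-a_-},\qquad p_1=\frac{n/2+r-a_+}{n-a_+-a_-}.
\]
Under $\mathbb Q$, the corresponding factor has conditional mean
\[
1+\frac{(p_1-p_0)^2}{p_1(1-p_1)}=1+\frac{r^2}{(n/2+r-a_+)(n/2-r-a_-)}\le1+\frac{32r^2}{n^2}.
\]
Hence $\E_{\mathbb Q}Z_\sigma\le e^{8Tr^2/n}$ for every fixed $\sigma$. Summing over paths gives $\E_{\mathbb Q}Z_{\hat\sigma}\le2^Te^{8Tr^2/n}$.

Let $\mathcal T$ be in the support of $\mathbb Q$. The true law given $\sigma=\hat\sigma(\mathcal T)$ differs from $\mathbb Q$ only in the entries counted by $Z_{\hat\sigma}$. So the true probability that $\sigma=\hat\sigma(\mathcal T)$ and $\mathcal T$ is observed equals $2^{-T}\mathbb Q(\mathcal T)/Z_{\hat\sigma}$. The algorithm fails on each of these disjoint events. By Jensen's inequality,
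\[
\PP(\text{failure})\ge2^{-T}\,\E_{\mathbb Q}\big[1/Z_{\hat\sigma}\big]\ge4^{-T}e^{-8Tr^2/n}.
\]

To finish, take $r=\lceil C_2nT/H\rceil$, so that $L_0\Delta_0/\epsilon_0\le K$. Since $H\le\sqrt nT$, we have $r=\cO(nT/H)$ and $T\le nT^3/H^2$. For large $C$, the condition $H\ge CT$ ensures $r\le n/8$, and the failure probability exceeds $\exp(-CnT^3/H^2)$.\qed

\subsection{Proof of Theorem \ref{thm.opt}}
The upper bounds follow from Corollary \ref{cor.cvx}, by stopping the algorithm at its budget, and from Corollary \ref{cor.nc}.

For the lower bounds, let $N(n)$ denote the complexity. Averaging groups of $n_1$ components preserves both classes, so $N(n)\ge N(n_1n)/n_1$. As $\Psi$ is increasing in $n$, we may assume that $n$ is a multiple of $48$ and exceeds any given universal constant.

\textbf{The term $n$.} In one dimension, let $f_i(x)=\frac L2x^2-\mathbf 1\{i=i^*\}\,nb\sqrt{2L\Delta}\,x$, with $i^*\in[n]$ and $b\in\{\pm1\}$ independent and uniform. The gap is $\Delta$. An algorithm making at most $n/2$ calls misses $i^*$ with probability at least $1/2$, and its output is then independent of $b$. For at least one of the two signs, $|F'(x)|^2\ge2L\Delta>\epsilon$. Thus $N(n)>n/2$ for $\delta<1/4$.

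\textbf{The term $\sqrt nH$.} For the convex class, put $T=\lfloor\sqrt{K/(16L_0n)}\rfloor$. If $T\ge1$, then \eqref{eq.cvxlb} with $s=1$ gives $N(n)>nT/4$ for $\delta<1/4$. With the previous bound, $N(n)=\Omega(n+\sqrt{nK})$ in all cases.

For the nonconvex class we use Theorem 3.1 of \citet{peng}. It provides universal constants $n_0,c_0,\delta_1>0$ with the following property. For $n\ge n_0$, $\epsilon\le c_0L\Delta$ and any fixed $\delta\in(0,\delta_1)$, randomized algorithms with access to component values and gradients need $\Omega(n+\sqrt nK)$ calls under Assumption \ref{as.1}. Take $\delta_0:=\min\{1/5,\delta_1/2\}$ and $K_0:=\max\{1,1/c_0\}$. The complexity cannot decrease as $\delta$ decreases, so this bound holds for all $\delta\le\delta_0$.

\textbf{The confidence term.} With $C$ as in Lemma \ref{lem.lb}, put
\[
T:=\Big\lfloor\min\Big\{\frac HC,\ \Big(\frac{H^2\ell}{Cn}\Big)^{1/3}\Big\}\Big\rfloor.
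\]
If $H\le\sqrt nT$, then Lemma \ref{lem.lb} applies and $\exp(-CnT^3/H^2)\ge\delta$, so $N(n)>nT/48$. Otherwise $nT<\sqrt nH$. In both cases
\[
N(n)=\Omega\big(\sqrt nH+n(T+1)\big)=\Omega\big(\Psi(n,H,\ell)\big),
\]
which proves the theorem.\qed

\end{document}
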